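# Sharp Worst Case Bounds for Robust Generalized Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust GCV method (RGCV) selects the regularization parameter $\lambda$ from $n$ data values by minimizing the GCV function times a weight between $\gamma$ and 1. Lukas showed that it is less prone than GCV to very small choices of $\lambda$. We determine how much reliability it guarantees when no decay condition is placed on the eigenvalues.

For normal errors, a solution in the null space of the penalty, and finite $n$, we find the exact supremum, over all problems that admit interpolation, of the probability that RGCV prefers $\lambda=0$ to $\lambda=\infty$. It is a Student $t$ probability.

For i.i.d. errors with variance $\sigma^2$, a bounded density and all moments finite, we consider all problems whose optimal prediction risk is at most $\delta\sigma^2$, where $\delta\to0$ and $n\delta\to\infty$. GCV can be inconsistent for such problems. For fixed $\gamma<1$, the worst case probability that the prediction error of RGCV exceeds $\sigma^2/2$ is asymptotic to $p_n=2D[\gamma/((1-\gamma)n)]^{1/2}$, where $D$ depends only on the error distribution. No rule whose GCV score is within a factor $1/\gamma$ of the minimum does asymptotically better. For fixed $\gamma\le(\sqrt5-1)/2$, the worst case risk is asymptotic to $\sigma^2(\delta/\gamma+p_n)$. If $\delta=o(n^{-1/2})$, then even the best nonrandom $\gamma=\gamma(n)$ has worst case risk asymptotic to $3\sigma^2(D^2\delta/n)^{1/3}$, which is of larger order than the optimal risk.

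Subject Classifications: AMS(2020) 65J20, 62G08, 62J07, 60E15

## 1 Introduction

Suppose that a function or vector $f_0$ is observed through linear functionals $L_i$ with random errors,

$$y_i=L_if_0+\varepsilon_i,\quad i=1,\ldots,n, \tag{1.1}$$

and let $f_\lambda$ be the minimizer of

$$n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|Pf\|_W^2 \tag{1.2}$$

over a Hilbert space $W$. Here $P$ is an orthogonal projection whose null space $N(P)$ has finite dimension $m$. This covers smoothing splines, ridge regression and Tikhonov regularization of integral equations [21].

Write $\boldsymbol Lf=(L_1f,\ldots,L_nf)^T$, define the influence matrix $A(\lambda)$ by $A\boldsymbol y=\boldsymbol Lf_\lambda$, and put $\mu_1=n^{-1}\mathrm{tr}\,A$ and $\mu_2=n^{-1}\mathrm{tr}(A^2)$. We measure accuracy by the prediction error $R(\lambda)=n^{-1}\|\boldsymbol Lf_\lambda-\boldsymbol Lf_0\|^2$. The risk at a fixed $\lambda$ is $\rho(\lambda)=ER(\lambda)$.

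Generalized cross-validation (GCV) [5] and robust GCV (RGCV) choose $\lambda$ by minimizing, respectively,

$$V(\lambda)=\frac{n^{-1}\|(I-A)\boldsymbol y\|^2}{(1-\mu_1)^2}\qquad\text{and}\qquad\overline V(\lambda)=[\gamma+(1-\gamma)\mu_2(\lambda)]V(\lambda), \tag{1.3}$$

where $0<\gamma\le1$. RGCV was proposed for splines by Robinson and Moyeed [17]. Lukas [11] derived it for (1.2) from the average influence of the data points, as a remedy for the occasional gross undersmoothing by GCV (see [22]).

Two kinds of guarantee are given in [11]. Theorem 3.1 there says that RGCV is more likely than GCV to prefer the larger of two values of $\lambda$, but not by how much. Theorem 4.2 there shows that a minimizer of the expected function $E\overline V$, over a restricted interval, is asymptotically optimal for a reweighted risk when the eigenvalues obey a power law. Later work introduced stronger variants [12]. For spline smoothing, it also gave a geometric analysis of stability and formulas for the asymptotic inefficiency [13].

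For GCV, some condition on the eigenvalues is indispensable. Li [10] proved asymptotic optimality when they are widely dispersed and gave a counterexample when they are not. More recent results concern spectral cut-off [8] and the out-of-sample error for random designs [14]. Bounds that need no decay condition are known for other rules, both with known variance [4, 9] and with unknown variance [1, 3, 6]. We are not aware of such a bound for RGCV, or of a sharp bound on its worst case probability of failure.

Here we give matching upper and lower bounds for the observed function $\overline V$ on the whole range $0\le\lambda\le\infty$. They show that the guarantees in [11] can be strengthened considerably, and where the improvement must stop.

In Section 3 we obtain a sharp quantitative form of Theorem 3.1 of [11] for the two ends of the range. Let the errors be normal, $f_0=0$, $P=I$ and $n\ge2$. Over all linearly independent $L_1,\ldots,L_n$,

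$$\sup\Pr\big(\overline V(0)<\overline V(\infty)\big)=\Pr(|T_{n-1}|<t),\qquad\frac1t-t=n\sqrt{\frac{1-\gamma}{\gamma(n-1)}},$$

where $t>0$ and $T_{n-1}$ has Student's distribution with $n-1$ degrees of freedom. This follows from an extremal inequality for indefinite Gaussian quadratic forms.

In Section 4 we allow general $f_0$ and i.i.d. errors with a bounded density and all moments finite. This is a stronger error assumption than that of [11], but the only other requirement is $\min\rho\le\delta\sigma^2$, with $\delta\to0$ and $n\delta\to\infty$. Theorem 4.1 shows that, for fixed $\gamma<1$, the worst case probability of a gross error is asymptotic to

$$p_n(\gamma)=2D\sqrt{\frac{\gamma}{(1-\gamma)n}}. \tag{1.4}$$

The constant $D$ is $(2\pi)^{-1/2}$ for normal errors and $6^{-1/2}$ for uniform errors. No other weight with values in $[\gamma,1]$ in (1.3), even a data-dependent one, gives an asymptotically smaller worst case probability.

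Theorem 4.2 shows that the worst case risk is asymptotic to $\sigma^2[\delta/\gamma+p_n(\gamma)]$ if $\gamma\le(\sqrt5-1)/2$ and $\delta/\gamma\to0$. This covers the range $[0.1,0.5]$ that performed well in [11]. As corollaries, we obtain an oracle inequality for every fixed $\gamma<1$, and the asymptotically minimax value of $\gamma$ when $\delta=o(n^{-1/2})$.

Section 5 contains numerical values and two examples.

## 2 The influence matrix and its spectral form

We assume that the $L_i$ are bounded and $N(\boldsymbol L)\cap N(P)=\{0\}$. Then (see [11, Section 2]) there are an orthonormal basis $\boldsymbol\phi_1,\ldots,\boldsymbol\phi_n$ of $\mathbb R^n$ and numbers $0\le\kappa_1\le\cdots\le\kappa_n\le\infty$ such that

$$A\boldsymbol\phi_i=a_i\boldsymbol\phi_i,\qquad a_i=\kappa_i/(\kappa_i+\lambda).$$

Exactly $m$ of the $\kappa_i$ are infinite. For these, $a_i\equiv1$ and the $\boldsymbol\phi_i$ span $\boldsymbol L(N(P))$. We assume that $0<\kappa_i<\infty$ for some $i$, so that $\mu_2$ is strictly decreasing. Put

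$$g_i=(\boldsymbol Lf_0,\boldsymbol\phi_i),\quad z_i=(\boldsymbol\varepsilon,\boldsymbol\phi_i),\quad Y_i=g_i+z_i,\quad r_i=1-a_i.$$

By a *problem* we mean a choice of the $\boldsymbol\phi_i$, $\kappa_i$ and $g_i$. Every problem with finite positive $\kappa_i$ occurs in ridge regression, with the nonsingular design matrix whose columns are $(n\kappa_i)^{1/2}\boldsymbol\phi_i$.

With $q_i=r_i/(1-\mu_1)$ we have

$$V(\lambda)=n^{-1}\sum q_i^2Y_i^2,\qquad q_1\ge\cdots\ge q_n\ge0,\qquad\sum q_i=n. \tag{2.1}$$

The functions $a_i$ and $q_i$ extend continuously to $[0,\infty]$. We let $\hat\lambda_\gamma$ be any measurable global minimizer of $\overline V$ on this interval. Minimizers are unchanged by rescaling the data, so we take $\sigma=1$ in all proofs. Then

$$\rho=b^2+\mu_2,\qquad b^2=n^{-1}\sum r_i^2g_i^2,\qquad\mu_1^2\le\mu_2.$$

Let $Z=n^{-1}\sum z_i^2$ and $S=n^{-1}\sum r_i^2Y_i^2=(1-\mu_1)^2V$. Since $R=n^{-1}\sum(z_i-r_iY_i)^2$, the triangle inequality gives

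$$|\sqrt R-\sqrt Z|\le(1-\mu_1)\sqrt V,\qquad|\sqrt S-b|\le\sqrt Z. \tag{2.2}$$

We call a parameter choice $\tilde\lambda$ *$\gamma$-compatible* if $\gamma V(\tilde\lambda)\le\min V$. Every minimizer of $w(\lambda)V(\lambda)$ with $\gamma\le w\le1$ has this property, and in particular $\hat\lambda_\gamma$ does.

If $\gamma<\gamma'$, the ratio of the weight in (1.3) for $\gamma$ to that for $\gamma'$ is strictly decreasing in $\lambda$. Hence, whenever $\min V>0$,

$$\hat\lambda_\gamma\ge\hat\lambda_{\gamma'}. \tag{2.3}$$

## 3 Reliability of the robust GCV method for finite $n$

If $f_0\in N(P)$, then $\lambda=\infty$ minimizes the risk. If also $\kappa_1>0$, then $\lambda=0$ gives an interpolant of the data. We find how often RGCV can rank these two values in the wrong order.

In the two lemmas below, $z_0,z_1,\ldots$ are standard normal variables and $X_1,X_2,\ldots$ are $\chi^2_2$ variables, all independent. We use Prékopa's theorem [16] that marginals, and hence convolutions, of log-concave functions are log-concave.

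**Lemma 3.1** *If $c_1\ge\cdots\ge c_\nu$ are real, $\nu\ge2$ and $\tau>0$, then $\sum_{i=1}^\nu c_iz_i^2+c_1X_1+c_\nu X_\nu+\tau z_0$ has a log-concave density.*

**Proof** Suppose that $c_1>0$, and let $c_1,\ldots,c_k$ be the positive coefficients. The density of $c_1X_1+\sum_{i=1}^kc_iz_i^2$ at $x$ is proportional to

$$e^{-x/(2c_1)}\int_{\mathbb R^k}\mathbf 1\Big\{\sum c_iv_i^2\le x\Big\}\exp\Big(-\frac12\sum(1-c_i/c_1)v_i^2\Big)\,d\boldsymbol v.$$

The integrand is log-concave in $(x,\boldsymbol v)$, so this density is log-concave. If $c_\nu<0$, the same argument applies to the negative terms together with $c_\nu X_\nu$. Each remaining summand is normal, a multiple of an exponential variable, or zero. The result follows by convolution. □

For $\nu\ge2$ and $0<\Gamma\le1$, define $t=t(\nu,\Gamma)\in(0,1]$ by

$$\frac1t-t=\nu\sqrt{\frac{1-\Gamma}{\Gamma(\nu-1)}},\quad\text{or equivalently}\quad(t^2+\nu-1)(t^{-2}+\nu-1)=\frac{\nu^2}{\Gamma}. \tag{3.1}$$

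The next proof varies two coefficients at a time and expresses the derivative through added exponential variables. This device was used by Székely and Bakirov [20] and in [18, 7]. Those papers fix the trace or the Frobenius norm of the form, and then locate modes or inflection points. Our constraint is different, and we use log-concavity at a maximizer instead.

**Lemma 3.2** *If $q_i\ge0$ and $\sum_{i=1}^\nu q_i=\nu$, then*

$$\Pr\Big(\sum_{i=1}^\nu(q_i^2-\Gamma)z_i^2<0\Big)\le\Pr\big(|T_{\nu-1}|<t(\nu,\Gamma)\big).$$

*If $\Gamma<1$, equality holds when $\boldsymbol q$ is proportional to $(t^{-2},1,\ldots,1)$.*

**Proof** The case $\Gamma=1$ follows by letting $\Gamma\uparrow1$, so assume $\Gamma<1$. Put $c_i=q_i^2-\Gamma$ and $Q=\sum c_iz_i^2$. For $\tau>0$, define the smooth function $\Psi(\boldsymbol q)=\Pr(Q+\tau z_0<0)$.

Let $f_j$ be the density of $Q+\tau z_0+c_jX_j$. For $j\ge2$, let $h_j$ be the density of $Q+\tau z_0+c_1X_1+c_jX_j$. These densities are smooth and positive. Multiplying the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density, so differentiation under the expectation yields

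$$\partial\Psi/\partial q_j=-2q_jf_j(0).$$

If adding an independent $c\chi^2_2$ variable changes such a density $f$ into $h$, then $f=h+2ch'$, as the characteristic functions show. Thus $f_1=h_j+2c_jh_j'$ and $f_j=h_j+2c_1h_j'$. Since $q_1c_j-q_jc_1=-(q_1-q_j)(q_1q_j+\Gamma)$, we obtain

$$\frac{\partial\Psi}{\partial q_1}-\frac{\partial\Psi}{\partial q_j}=-2(q_1-q_j)\Delta_j,\qquad\Delta_j=h_j(0)-2(q_1q_j+\Gamma)h_j'(0). \tag{3.2}$$

Let $\boldsymbol q$ maximize $\Psi$ on the simplex, with $q_1\ge\cdots\ge q_\nu$. We claim that $q_2=q_\nu$. Suppose instead that $q_2>q_\nu$.

Moving mass from $q_1$ to $q_\nu$ cannot increase $\Psi$, so $\Delta_\nu\le0$. Also $\Delta_2\ge0$. Otherwise $\Delta_2$ would be negative in a neighbourhood, and by (3.2) moving a little mass from $q_2$ to $q_1$ would increase $\Psi$, even if $q_1=q_2$ initially. Therefore

$$\frac{h_2'(0)}{h_2(0)}\le\frac1{2(q_1q_2+\Gamma)}<\frac1{2(q_1q_\nu+\Gamma)}\le\frac{h_\nu'(0)}{h_\nu(0)}. \tag{3.3}$$

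Let $h$ be the density of $Q+\tau z_0+c_1X_1+c_2X_2+c_\nu X_\nu$. It is log-concave, by Lemma 3.1 and one more convolution. From $h_2=h+2c_\nu h'$ and $h_\nu=h+2c_2h'$ we get

$$h_2'h_\nu-h_\nu'h_2=2(c_2-c_\nu)\big((h')^2-hh''\big)\ge0.$$

This contradicts (3.3) and proves the claim.

At the maximizer we now have $q_1+(\nu-1)q_2=\nu$. The Cauchy–Schwarz inequality and (3.1) give

$$t^2q_1^2+(\nu-1)q_2^2\ge\frac{\nu^2}{t^{-2}+\nu-1}=\Gamma(t^2+\nu-1), \tag{3.4}$$

that is, $c_2\ge-t^2c_1/(\nu-1)$. Hence $Q\ge c_1Q_0$, where

$$Q_0=z_1^2-\frac{t^2}{\nu-1}\sum_{i=2}^\nu z_i^2.$$

Since $c_1\ge1-\Gamma$, it follows that $\max\Psi\le\Pr(Q_0<\tau|z_0|/(1-\Gamma))$. Letting $\tau\to0$ and using Fatou's lemma proves the inequality for every $\boldsymbol q$. For the stated vector, (3.4) is an equality and $Q=c_1Q_0$. □

**Theorem 3.1** *Suppose that the errors are independent $\mathcal N(0,\sigma^2)$, $f_0\in N(P)$, $\kappa_1>0$ and $\nu=n-m\ge2$. Let $\Gamma=\gamma+(1-\gamma)m/n$ and $t=t(\nu,\Gamma)$. Then*

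$$\Pr\big(\overline V(0)<\overline V(\infty)\big)\le\Pr(|T_{\nu-1}|<t). \tag{3.5}$$

*(a) If $\gamma<1$, equality holds when $\kappa_2=\cdots=\kappa_\nu=\kappa_1/t^2$. The right side of (3.5) also bounds $\Pr(\hat\lambda_\gamma=0)$.*

*(b) If $\gamma=1$ and $\kappa_1<\kappa_2=\cdots=\kappa_\nu$, then $V$ is strictly increasing with probability at least $\Pr(T_{\nu-1}^2<\kappa_1/\kappa_2)$. Hence (3.5) is sharp in this case too.*

**Proof** We have $\mu_2(0)=1$ and $\mu_2(\infty)=m/n$. For $i\le\nu$ we have $g_i=0$ and $q_i(\infty)=n/\nu$, while $q_i\equiv0$ for $i>\nu$. The numbers $\tilde q_i=\nu q_i(0)/n$, $i\le\nu$, are proportional to $1/\kappa_i$ and have sum $\nu$. By (2.1),

$$\overline V(0)-\overline V(\infty)=n\nu^{-2}\sum_{i=1}^\nu(\tilde q_i^2-\Gamma)z_i^2.$$

Lemma 3.2 gives (3.5) and the equality in (a). If $\gamma<1$, this quadratic form is not identically zero. A tie then has probability zero, which completes (a).

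In case (b), $V$ is a constant multiple of

$$\Big(x^2z_1^2+\sum_{i=2}^\nu z_i^2\Big)\Big/(x+\nu-1)^2,$$

where $x=r_1/r_2$ decreases from $\kappa_2/\kappa_1$ to 1 as $\lambda$ increases. The derivative in $x$ has the sign of $x(\nu-1)z_1^2-\sum_{i=2}^\nu z_i^2$. It is negative throughout if $(\nu-1)z_1^2/\sum_{i=2}^\nu z_i^2<\kappa_1/\kappa_2$. Sharpness follows by letting $\kappa_1/\kappa_2\uparrow1$. □

So, for $\gamma<1$, a least favourable spectrum has one small eigenvalue below a flat block. The next section shows that the same feature governs the global minimizer for general $f_0$.

## 4 Asymptotic worst case properties of the robust GCV method

### 4.1 Framework and uniform estimates

**Assumption 4.1** The errors are $\varepsilon_i=\sigma e_i$. The $e_i$ are independent and have a common distribution, not depending on $n$, with mean 0, variance 1, a bounded density and finite moments of all orders.

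Let $D$ be the supremum, over all $k$ and all unit vectors $\boldsymbol v\in\mathbb R^k$, of the essential supremum of the density of $\sum v_ie_i$. We use two published results.

First, suppose that a random vector has independent coordinates with densities bounded by $M$. Then its orthogonal projection onto any $d$-dimensional subspace has density at most $(CM)^d$, where $C$ is an absolute constant [19, Theorem 1.1]. Thus $D<\infty$, and the density of $(Y_1,Y_2)$ is bounded uniformly over all problems. For normal errors, $D=(2\pi)^{-1/2}$. For uniform errors, $D=6^{-1/2}$, because the largest hyperplane section of a unit cube has volume $\sqrt2$ [2].

Second, Whittle's inequalities [23] state that, for $p\ge2$, the $L^p$ norms of $\boldsymbol e^TB\boldsymbol e-\mathrm{tr}\,B$ and $\boldsymbol c^T\boldsymbol e$ are at most $C_p\|B\|_F$ and $C_p\|\boldsymbol c\|$. Here $C_p$ depends only on $p$ and the error distribution. Put

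$$\ell=n^{1/100},\qquad\eta=1/\ell.$$

Markov's inequality with large $p$ gives, uniformly in the basis and the coefficients,

$$\Pr\Big(\Big|\sum c_i(z_i^2-1)+\sum d_iz_i\Big|>\ell\Big(\sum c_i^2+\sum d_i^2\Big)^{1/2}\Big)=O(n^{-10}). \tag{4.1}$$

Let $\mathcal I=\{\lambda:\mu_1(\lambda)>1-\eta\}$ be the set of nearly interpolating parameter values.

**Lemma 4.1** *Suppose that Assumption 4.1 holds with $\sigma=1$. For all sufficiently large $n$, uniformly over all problems, there is an event $G$ with $\Pr(G^c)=O(n^{-9/10})$ on which $|Z-1|\le\ell n^{-1/2}$ and the following hold for every $\lambda\in[0,\infty]$.*

*(a) If $b^2\le9$, then $|R-\rho|\le\eta\rho+n^{-3/4}$.*

*(b) If $b^2\le9$ and $\lambda\notin\mathcal I$, then*

$$\Big|V-Z-\frac{\rho-\mu_1^2}{(1-\mu_1)^2}\Big|\le\eta\rho+n^{-3/4}.$$

*(c) If $V\le2$, then $\big(1+(nY_1^2)^{-1}\big)V\ge(1-\eta)^3$.*

**Proof** The bound on $Z$ follows from (4.1). Define $\xi=S-(1-\mu_1)^2Z-(\rho-\mu_1^2)$. Expanding the squares gives

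$$\xi=n^{-1}\sum[r_i^2-(1-\mu_1)^2](z_i^2-1)+2n^{-1}\sum r_i^2g_iz_i,$$

$$R-\rho=n^{-1}\sum a_i^2(z_i^2-1)-2n^{-1}\sum a_ir_ig_iz_i.$$

Because $|r_i^2-(1-\mu_1)^2|\le2|a_i-\mu_1|$, the squared coefficients in each expression have sum at most $4\rho/n$.

On $\Lambda=\{\lambda:b^2\le9\}$, the function $b^2-\mu_1$ takes values in $[-1,9]$. Choose $O(n^4)$ points of $\Lambda$ so that each $\lambda\in\Lambda$ has a chosen point $\lambda'$ where this function differs by at most $n^{-4}$. Both $b^2$ and $-\mu_1$ are nondecreasing, as is each $r_i$. Hence

$$n^{-1}\sum(r_i(\lambda)-r_i(\lambda'))^2g_i^2\le n^{-4},\qquad\max_i|r_i(\lambda)-r_i(\lambda')|\le n^{-3}.$$

When $Z\le2$, each of $S$, $R$, $\rho$, $\mu_1$ and $\xi$ therefore changes by $O(n^{-2})$ between $\lambda$ and $\lambda'$. Apply (4.1) at the chosen points. With probability $1-O(n^{-6})$,

$$\max\{|\xi|,|R-\rho|\}\le2\ell\sqrt{\rho/n}+O(\ell n^{-3/2})\quad\text{on }\Lambda.$$

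Now (a) and (b) follow, since $(1-\mu_1)^{-2}\le\ell^2$ outside $\mathcal I$ and $2\ell^3\sqrt{\rho/n}\le\eta\rho+\ell^7/n$.

For (c), the sum $\sum_{i=2}^jY_i^2$ has mean $m_j\ge j-1$, and its squared coefficients in (4.1) have sum at most $4m_j$. Let $k=\lceil2\ell^3\rceil+1$. With probability $1-O(n^{-9})$, for all $j\ge2$,

$$\sum_{i=2}^jY_i^2\ge m_j-2\ell\sqrt{m_j}\ge(1-\eta)m_j-\ell^3\ge(1-\eta)(j-k).$$

These sums are also nonnegative, and $q_i^2$ is nonincreasing in $i$. Summation by parts gives, for every $\lambda$,

$$nV\ge q_1^2Y_1^2+(1-\eta)\sum_{i>k}q_i^2. \tag{4.2}$$

The density bound for $(Y_1,Y_2)$ shows that $Y_1\ne0$ and $Y_1^2+Y_2^2\ge\ell^{10}/n$, except with probability $O(n^{-9/10})$. Let $G$ be the intersection of all the events above.

If $V\le2$, then $q_2^2(Y_1^2+Y_2^2)\le2n$. So, on $G$,

$$\sum_{i=2}^kq_i\le\sqrt2\,kn\ell^{-5}\le\eta n.$$

By (2.1), (4.2) and the Cauchy–Schwarz inequality,

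$$(1-\eta)^2n^2\le\Big(q_1+\sum_{i>k}q_i\Big)^2\le nV\Big(\frac1{Y_1^2}+\frac n{1-\eta}\Big),$$

which implies (c). □

On $G$, the bound $V\le2$ implies $b^2\le9$ by (2.2), and hence $\rho\le10$. Part (b) and (2.2) then give, on $G$ and for large $n$,

$$V(\lambda)\ge1-11\eta\quad\text{for all }\lambda\notin\mathcal I, \tag{4.3}$$

$$R(\lambda)=1+O(\eta)\quad\text{for all }\lambda\in\mathcal I\text{ with }V(\lambda)\le2. \tag{4.4}$$

### 4.2 Worst case behaviour of RGCV as $n\to\infty$

Let $\mathcal P_n(\delta)$ be the set of all problems of size $n$ with $\min_\lambda\rho(\lambda)\le\delta\sigma^2$. We allow $\gamma$ and $\delta$ to depend on $n$, subject to

$$\limsup\gamma<1,\qquad n\delta\to\infty,\qquad\delta/\gamma\to0. \tag{4.5}$$

With $p_n$ as in (1.4), define

$$\theta=\frac{1-\gamma}\gamma,\qquad C(\gamma)=\max\Big\{\frac1\gamma,\frac\gamma{1-\gamma}\Big\},\qquad\omega=\frac\delta\gamma+p_n(\gamma).$$

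Under (4.5), $\theta$ is bounded away from 0 and $\omega\to0$. The inequality between arithmetic and geometric means gives

$$\omega\ge\delta/\gamma+2D\sqrt{\gamma/n}\ge3(D^2\delta/n)^{1/3}, \tag{4.6}$$

so $n^{-2/3}=o(\omega)$. In the next two lemmas, $\sigma=1$ and all remainder bounds are nonrandom.

**Lemma 4.2** *Suppose that Assumption 4.1 and (4.5) hold. Uniformly over $\mathcal P_n(\delta)$, on $G$ we have $V(\hat\lambda_\gamma)\le1+o(1)$ and the following.*

*(a) If $\hat\lambda_\gamma\notin\mathcal I$, then $R(\hat\lambda_\gamma)\le C(\gamma)\delta+o(\omega)$.*

*(b) If $\hat\lambda_\gamma\in\mathcal I$, then $nY_1^2\le(1+o(1))/\theta$.*

*Consequently $\Pr(G\cap\{\hat\lambda_\gamma\in\mathcal I\})\le(1+o(1))p_n(\gamma)$.*

**Proof** Write $\hat\lambda=\hat\lambda_\gamma$. It minimizes $U=\overline V/\gamma=(1+\theta\mu_2)V$. Put

$$u=\mu_2-\mu_1^2=n^{-1}\sum(a_i-\mu_1)^2,\qquad J=b^2+u+\theta\mu_2.$$

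Then

$$\min\{1,\theta\}\rho\le J\le J+\mu_1^2\le\rho/\gamma. \tag{4.7}$$

The first inequality takes the place of an eigenvalue condition. It is vacuous for GCV, where $\theta=0$.

Let $\lambda^*$ minimize $\rho$. At $\lambda^*$ we have $\mu_1\le\sqrt\delta$ and $\theta\mu_2\le\delta/\gamma$. Lemma 4.1(b) therefore gives

$$V(\hat\lambda)\le U(\hat\lambda)\le U(\lambda^*)=Z+J(\lambda^*)+o(\omega)=1+o(1). \tag{4.8}$$

In particular, $b^2(\hat\lambda)\le9$.

Suppose that $\hat\lambda\notin\mathcal I$. In $U=V+\theta\mu_2V$, bound the first term by Lemma 4.1(b) and the second by (4.3). Using (4.7), we get

$$U(\hat\lambda)\ge Z+(1-o(1))J(\hat\lambda)-n^{-3/4}.$$

Comparison with (4.8) shows that $J(\hat\lambda)$ and $\rho(\hat\lambda)$ are $O(\omega)$. Thus $\mu_1(\hat\lambda)\to0$, and

$$U(\hat\lambda)\ge Z+J(\hat\lambda)-o(\omega),\qquad J(\hat\lambda)\le J(\lambda^*)+o(\omega). \tag{4.9}$$

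By Lemma 4.1(a), it remains to bound $\rho(\hat\lambda)$. There are three cases.

If $\theta\ge1$, then $\rho(\hat\lambda)\le J(\hat\lambda)\le\delta/\gamma+o(\omega)$.

If $\theta<1$ and $\hat\lambda\ge\lambda^*$, then $\mu_1(\hat\lambda)\le\mu_1(\lambda^*)$, so

$$\rho(\hat\lambda)\le J(\hat\lambda)+\mu_1^2(\hat\lambda)\le J(\lambda^*)+\mu_1^2(\lambda^*)+o(\omega)\le\delta/\gamma+o(\omega).$$

Finally, let $\theta<1$ and $\hat\lambda<\lambda^*$. For $0<\lambda<\lambda'<\infty$ we have $a_i(\lambda')=\psi(a_i(\lambda))$, where $\psi(a)=ca/(1-a+ca)$ and $c=\lambda/\lambda'$. For $0\le a\le1$ and $0\le\mu<1$,

$$|\psi(a)-\psi(\mu)|=\frac{c|a-\mu|}{(1-a+ca)(1-\mu+c\mu)}\le\frac{|a-\mu|}{1-\mu}.$$

A variance is at most the mean square deviation from any constant. Taking $\mu=\mu_1(\lambda)$ therefore gives $(1-\mu_1(\lambda))^2u(\lambda')\le u(\lambda)$, and this extends to the endpoints by continuity. Hence $u(\hat\lambda)\ge u(\lambda^*)-o(\omega)$. Since $\theta\rho\le J-u\le\rho$, (4.9) yields $\theta\rho(\hat\lambda)\le\delta+o(\omega)$. This proves (a).

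Now suppose that $\hat\lambda\in\mathcal I$. Then $1+\theta\mu_2(\hat\lambda)\ge(1-\eta)^2(1+\theta)$, so (4.8) gives $V(\hat\lambda)\le(1+o(1))/(1+\theta)$. By Lemma 4.1(c),

$$1+(nY_1^2)^{-1}\ge(1-o(1))(1+\theta).$$

This implies (b), because $\theta$ is bounded away from 0. The last assertion holds because the density of $Y_1$ is at most $D$. □

We next construct one problem in which undersmoothing and oversmoothing both occur.

**Lemma 4.3** *Suppose that Assumption 4.1 and (4.5) hold, and fix $0<\alpha<1$. For large $n$ there is a problem in $\mathcal P_n(\delta)$, with all $\kappa_i$ finite and positive, that has the following properties.*

*(a) The event $H=\{nY_1^2\le(1-\alpha)/\theta\}$ has probability at least $(1-\alpha)^2p_n(\gamma)$. On $G\cap H$, every $\gamma$-compatible $\tilde\lambda$ lies in $\mathcal I$ and satisfies $R(\tilde\lambda)=1+o(1)$.*

*(b) On $G\cap\{\hat\lambda_\gamma\notin\mathcal I\}$, we have $R(\lambda)\ge\delta/\gamma-\alpha\omega-o(\omega)$ for all $\lambda\ge\hat\lambda_\gamma$.*

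**Proof** Choose a unit vector $\boldsymbol v$ of fixed dimension and a Lebesgue point $x_0$ at which the density of $\sum v_ie_i$ exceeds $(1-\alpha)D$. Let $\boldsymbol\phi_1$ be $\boldsymbol v$ padded with zeros, and complete the basis arbitrarily. Put

$$d=\lfloor n\delta-x_0^2\rfloor-2,\qquad j=n-d,\qquad B=\max\{0,\delta/\gamma-\alpha\omega\}.$$

Then $d\sim n\delta=o(n)$ and $B\to0$. Define

$$\kappa_1=\frac1{\theta n^2},\qquad\kappa_i=1\ \ (1<i<j),\qquad\kappa_j=n^4,\qquad\kappa_i=n^8\ \ (i>j).$$

Let $g_1=-x_0$, $g_j=\sqrt{nB}$ and $g_i=0$ otherwise. At $\lambda=n^2$,

$$n\rho\le x_0^2+Bn^{-3}+n^{-3}+d+1\le n\delta,$$

so the problem belongs to $\mathcal P_n(\delta)$.

(a) The bound on $\Pr(H)$ follows from the choice of $x_0$, since $\theta n\to\infty$. At $\lambda_0=1/(\theta n)$ we have $\sum r_i=(1+o(1))(1+1/\theta)$. On $G$,

$$\sum r_i^2Y_i^2\le Y_1^2+\lambda_0^2\big(\sqrt{nZ}+n^{-4}g_j\big)^2=Y_1^2+\frac{1+o(1)}{\theta^2n}.$$

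Therefore, on $G\cap H$,

$$V(\lambda_0)\le(1+o(1))\frac{(1-\alpha)\theta+1}{(1+\theta)^2}=(1+o(1))\,\gamma\,[1-\alpha(1-\gamma)].$$

So a $\gamma$-compatible $\tilde\lambda$ satisfies $V(\tilde\lambda)\le1-\alpha(1-\gamma)+o(1)$. Now apply (4.3) and (4.4).

(b) We may assume $B>0$. Lemma 4.1(b) gives $U(\infty)=Z+B+o(\omega)$, so $J(\hat\lambda_\gamma)\le B+o(\omega)$ by (4.9).

Suppose that $\hat\lambda_\gamma\le n^6$. Then the last $d$ values $a_i(\hat\lambda_\gamma)$ are at least $1-n^{-2}$. Since $\mu_1(\hat\lambda_\gamma)\to0$,

$$J(\hat\lambda_\gamma)\ge\frac dn\big[(a_n-\mu_1)^2+\theta a_n^2\big]=(1+o(1))\frac\delta\gamma=B+\alpha\omega+o(\omega),$$

a contradiction.

Hence every $\lambda\ge\hat\lambda_\gamma$ exceeds $n^6$ and has $a_j\le n^{-2}$. The $j$th term of $R$ alone gives

$$\sqrt{R(\lambda)}\ge(1-n^{-2})\sqrt B-n^{-2}\sqrt Z,$$

and (b) follows. □

The first theorem identifies the worst case probability of failure. It also shows that RGCV is asymptotically minimax for this probability among the $\gamma$-compatible rules.

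**Theorem 4.1** *Suppose that Assumption 4.1 holds, $\delta\to0$ and $n\delta\to\infty$. Fix $\gamma$ and $x$ in $(0,1)$. Then*

$$\sup_{\mathcal P_n(\delta)}\Pr\big(R(\hat\lambda_\gamma)>x\sigma^2\big)\sim p_n(\gamma).$$

*Moreover, every sequence of $\gamma$-compatible rules $\tilde\lambda$ satisfies*

$$\sup_{\mathcal P_n(\delta)}\Pr\big(R(\tilde\lambda)>x\sigma^2\big)\ge(1-o(1))p_n(\gamma).$$

**Proof** For fixed $\gamma$ we have $\Pr(G^c)=o(p_n)$ and $C(\gamma)\delta+o(\omega)\to0$. So Lemma 4.2 gives the upper bound. Lemma 4.3(a) gives the lower bound, because $\alpha$ is arbitrary. □

Now define the normalized worst case risk

$$\mathcal R_n(\gamma,\delta)=\sigma^{-2}\sup_{\mathcal P_n(\delta)}E\big[R(\hat\lambda_\gamma)\big].$$

The expectation includes the randomness of $\hat\lambda_\gamma$.

**Theorem 4.2** *Under Assumption 4.1 and (4.5),*

$$(1-o(1))\big[\delta/\gamma+p_n(\gamma)\big]\le\mathcal R_n(\gamma,\delta)\le(1+o(1))\big[C(\gamma)\delta+p_n(\gamma)\big].$$

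*In particular, if $\gamma\le(\sqrt5-1)/2$ or $\delta=o(n^{-1/2})$, then*

$$\mathcal R_n(\gamma,\delta)\sim\frac\delta\gamma+2D\sqrt{\frac\gamma{(1-\gamma)n}}. \tag{4.10}$$

**Proof** From (2.2) and $V(\hat\lambda_\gamma)\le U(\lambda^*)$, we have for all data

$$R(\hat\lambda_\gamma)\le2Z+2(1+\theta\delta)(1-\sqrt\delta)^{-2}(\sqrt\delta+\sqrt Z)^2. \tag{4.11}$$

The right side is $O(1+Z)$. Also

$$E[(1+Z)\mathbf 1_{G^c}]\le2\Pr(G^c)+[\mathrm{Var}(Z)\Pr(G^c)]^{1/2}=o(\omega).$$

By Lemma 4.2 and (4.4), the event $G$ contributes at most $C(\gamma)\delta+p_n+o(\omega)$ to the risk. This proves the upper bound.

For the problem of Lemma 4.3, the events $G\cap H$ and $G\cap\{\hat\lambda_\gamma\notin\mathcal I\}$ are disjoint. The second has probability tending to 1, by Lemma 4.2. Thus

$$E[R(\hat\lambda_\gamma)]\ge\delta/\gamma-\alpha\omega+(1-\alpha)^2p_n-o(\omega),$$

and the lower bound follows by letting $\alpha\to0$.

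Finally, $C(\gamma)=1/\gamma$ for $\gamma\le(\sqrt5-1)/2$. For larger $\gamma$ satisfying (4.5), the condition $\delta=o(n^{-1/2})$ makes $C(\gamma)\delta=o(p_n)$. □

**Corollary 4.1** *Suppose that Assumption 4.1 holds, and fix $\gamma$ and $\delta_0$ in $(0,1)$. There is a constant $C$, depending only on $\gamma$, $\delta_0$ and the distribution of the $e_i$, such that for all $n$ and all problems in $\mathcal P_n(\delta_0)$,*

$$E[R(\hat\lambda_\gamma)]\le C\big(\min\rho+\sigma^2n^{-1/2}\big).$$

**Proof** The bound (4.11) holds with $\delta=\delta_0$, so the left side is uniformly bounded. If no such $C$ existed, there would be a sequence of problems with $n\to\infty$ and $\min\rho\to0$ along which the ratio of the two sides diverges. This contradicts Theorem 4.2 with $\delta=\min\rho+n^{-1/2}$. □

The restriction $\delta_0<1$ is needed. If all $\kappa_i$ are equal, then $V$ is constant and $\hat\lambda_\gamma=\infty$. The error $n^{-1}\sum g_i^2$ can then be arbitrarily large, although $\min\rho\le\sigma^2$.

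One might hope to remove the term of order $n^{-1/2}$ by letting $\gamma$ decrease with $n$. The next result shows exactly how much can be gained.

**Corollary 4.2** *Suppose that Assumption 4.1 holds, $n\delta\to\infty$ and $\delta=o(n^{-1/2})$. Let $\gamma^*=(n\delta^2/D^2)^{1/3}$. Then*

$$\inf_{0<\gamma\le1}\mathcal R_n(\gamma,\delta)\sim\mathcal R_n(\gamma^*,\delta)\sim3(D^2\delta/n)^{1/3}.$$

**Proof** Put $h=(D^2\delta/n)^{1/3}=o(n^{-1/2})$. Then $\gamma^*\to0$, $\delta/\gamma^*=h$ and $p_n(\gamma^*)\sim2h$. So (4.10) gives $\mathcal R_n(\gamma^*,\delta)\sim3h$.

For the lower bound, take any sequence $\gamma$. By passing to subsequences, it suffices to treat three ranges.

If $\gamma^*/4\le\gamma\le1/2$, use Theorem 4.2 and (4.6).

If $\gamma>1/2$, then $\hat\lambda_\gamma$ is $\frac12$-compatible. Theorem 4.1 gives a lower bound of order $n^{-1/2}$, which exceeds $3h$ for large $n$.

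If $\gamma<\gamma^*/4$, use the problem of Lemma 4.3 for the value $\gamma^*/4$, with $\alpha=1/5$. For this value, $\omega\sim5h$. Since $\min V>0$ almost surely, (2.3) and Lemma 4.3(b) give $R(\hat\lambda_\gamma)\ge3h-o(h)$ with probability tending to 1. □

For example, take $\delta=n^{-4/5}$. Every fixed $\gamma<1$ has worst case risk of order $n^{-1/2}$. A choice of order $n^{-1/5}$ reduces this to order $n^{-3/5}$, and no nonrandom choice gives a better rate.

## 5 Numerical values and examples

The table shows the sharp bound (3.5) for $n=51$, the main sample size in [11], with $m=0$. It also shows $p_n(\gamma)$ for normal errors. The entries are evaluations of the formulas.

| $\gamma$ | 0.1 | 0.3 | 0.5 | 0.9 | 1 (GCV) |
|---|---|---|---|---|---|
| bound (3.5) | 0.037 | 0.071 | 0.108 | 0.281 | 0.678 |
| $p_n(\gamma)$ | 0.037 | 0.073 | 0.112 | 0.335 | – |

For fixed $\gamma<1$, (3.1) shows that the two rows are asymptotically equivalent as $n\to\infty$. For GCV the bound tends to $0.683$.

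**Example 5.1** Corollary 4.1 fails for GCV, because of the effect of clustered eigenvalues found by Li [10]. Let $\sigma=1$, let $\kappa_i=1$ and $g_i=0$ for $i<n$, and let $\kappa_n=g_n=\sqrt n$. Then $\rho(n^{1/4})\le3n^{-1/2}$.

The ratio $x=r_n/r_1$ increases with $\lambda$ from $n^{-1/2}$ to 1, and $dV/dx$ has the sign of $x(n-1)Y_n^2-\sum_{i<n}z_i^2$. Under Assumption 4.1, this is positive throughout with probability tending to 1. So GCV interpolates, and its error tends to 1 in probability. In contrast, RGCV with any fixed $\gamma<1$ has risk $O(n^{-1/2})$.

**Example 5.2** Failure probabilities of order $n^{-1/2}$ are not confined to flat spectra. Suppose that $\kappa_1=0<\kappa_2$, as for a smoothing spline in which exactly one design point occurs twice. Then $g_1=0$ and $V(0)=nz_1^2$.

On $G$, if $nz_1^2\le(1-12\eta)\gamma\sigma^2$, then (4.3) and (4.4) give $R(\hat\lambda_\gamma)=(1+o(1))\sigma^2$. For normal errors and fixed $\gamma<1$, this happens with probability at least

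$$(1-o(1))\sqrt{2\gamma/(\pi n)}=(1-o(1))\sqrt{1-\gamma}\;p_n(\gamma),$$

whatever $f_0$ is. There is no conflict with Theorem 4.2 of [11], which concerns the minimizer of $E\overline V$.

The term $p_n$ in Theorem 4.2 comes entirely from near interpolation. If $\overline V$ is minimized only outside $\mathcal I$, the same proof bounds the risk by $\sigma^2[C(\gamma)\delta+o(\omega)]$. That restricted rule need not be $\gamma$-compatible.

We have not determined the sharp coefficient of $\delta$ in Theorem 4.2 when $\gamma>(\sqrt5-1)/2$. It lies between $1/\gamma$ and $\gamma/(1-\gamma)$.
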